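# Partitioned Sampling by Counting Disagreements

Claude

*Autonomous unpublished manuscript*

## Abstract

A poll can be made more accurate by grouping people who tend to agree and interviewing one person per group. The main theorem of Huang, Li, and Chen (2017) says that the expected variance of such a poll is proportional to the total dissimilarity inside the groups. In this note, we prove it by a single count: for fixed opinions, the variance of the estimated total is the number of disagreeing pairs that share a group. The proof holds for every joint distribution of opinions, and needs neither mixed moments nor the pairwise-difference identity for the variance. We also give short, self-contained proofs of the other three theorems of their paper.

## 1 Introduction

Interviews are expensive, and much of the expense is wasted when the people interviewed are known to think alike. Huang, Li, and Chen (2017), henceforth HLC, ask how to design a poll given only the probability that each pair of people agree. Their main theorem (Theorem 1 below) turns this question into the Min-$r$-Partition problem on a weighted graph.

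Their proof expands the variance into first and mixed moments of the opinions. It rewrites each mixed moment using an agreement probability and two first moments, and then checks that all first moments cancel. We avoid this calculation by leaving the variance in factored form. A group with $a$ supporters and $b$ opponents contributes variance $ab$ to the estimated total, and it contains $ab$ disagreeing pairs.

We first fix the notation (Section 2) and turn this observation into a complete proof (Section 3). We then consider the opinion dynamics from which HLC obtain their agreement probabilities (Section 4). The main theorem is proved in full in the text, and the three companion theorems in the appendix. Theorem numbers match those of HLC.

All four statements are due to HLC. This note contributes (a) a counting proof of the main theorem, (b) derivations of their two comparison theorems from the same count, and (c) a proof of their similarity formula that uses no random walks.

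**Related Work.** Partitioned sampling is stratified sampling with replacement, for which the variance of an estimated proportion is textbook material (Cochran 1977). The shortest earlier route to Theorem 1 that we know goes through the pairwise-difference identity
$$\operatorname{Var}(X)=\tfrac12\,\mathbb E[(X-X')^2],\qquad X'\text{ an independent copy of }X. \tag{1}$$
Pairwise formulas of this type are classical in survey sampling (Sen 1953; Yates and Grundy 1953). The closest work is that of de Gruijter, Minasny, and McBratney (2015), who choose strata using model expectations of squared pairwise differences. We compare our proof with this route in Section 3.

The link between Bernoulli variance and pairs of unlike observations is also known; see Kader and Perry (2007). We claim no novelty for that fact. Our point is that the weights of partitioned sampling cancel its normalization exactly, so that nothing remains to be calculated.

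Among the companion results, Theorem 2 uses the greedy rule of HLC, whose averaging argument goes back to Sahni and Gonzalez (1976). Theorem 3 is a case of the classical inequality for proportional allocation (see Klaassen and Lenstra 2008, Eq. (2)). Theorem 4 uses stationary moment equations, a known tool for opinion models with stubborn agents (Acemoglu et al. 2013; Vendeville, Zhou, and Guedj 2022).

## 2 Setting Up the Problem

Let $V=\{v_1,\dots,v_n\}$ be a population with opinions $f:V\to\{0,1\}$, and let $r<n$ be the number of samples. A *partition* $\mathcal P=\{(V_1,r_1),\dots,(V_K,r_K)\}$ divides $V$ into nonempty groups of sizes $n_k=|V_k|$ and gives $r_k\ge1$ samples to $V_k$, where $\sum_k r_k=r$. We draw $x_{k,1},\dots,x_{k,r_k}$ uniformly from $V_k$, with all draws independent of each other and of $f$. The average opinion is estimated by
$$\hat f_{part}(\mathcal P)=\frac1n\sum_{k=1}^K\frac{n_k}{r_k}\sum_{t=1}^{r_k}f(x_{k,t}).$$
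*Naive sampling*, written $\hat f_{naive}(V,r)$, is the case $K=1$.

The opinions are random, with an arbitrary joint distribution. We write $\mathbb E_M$ for expectation over the opinions, and $\operatorname{Var}_S$ for variance over the draws when $f$ is fixed. The aim is to minimize $\mathbb E_M[\operatorname{Var}_S(\hat f_{part}(\mathcal P))]$ given the *similarities* $\sigma_{ij}=\mathbb P[f(v_i)=f(v_j)]$.

Put $w_{ij}=1-\sigma_{ij}$, so that $w_{ii}=0$. The *volume* of $U\subseteq V$ is $\operatorname{Vol}(U)=\sum_{v_i,v_j\in U}w_{ij}$, summed over ordered pairs.

**Definition 1.** A partition is *simple* if every $r_k$ equals $1$. Its *cost* is then $g(\mathcal P)=\sum_{k=1}^r\operatorname{Vol}(V_k)$.

Minimizing $g$ is the Min-$r$-Partition problem for the edge weights $w_{ij}$.

## 3 Counting Disagreements

Call an unordered pair of people a *conflict* if they are in the same group and hold different opinions. Both sides of the main theorem turn out to be the expected number of conflicts divided by $n^2$.

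**Theorem 1.** *For every joint distribution of opinions and every simple partition $\mathcal P$,*
$$\mathbb E_M[\operatorname{Var}_S(\hat f_{part}(\mathcal P))]=\frac{g(\mathcal P)}{2n^2}.$$
*In particular, the optimal simple partitions are those of minimum cost.*

*Proof.* Fix $f$, and let $V_k$ contain $a_k$ ones and $b_k$ zeros. The opinion drawn from $V_k$ is Bernoulli with parameter $a_k/n_k$, and the draws are independent. Hence
$$n^2\operatorname{Var}_S(\hat f_{part}(\mathcal P))=\sum_k n_k^2\cdot\frac{a_k}{n_k}\cdot\frac{b_k}{n_k}=\sum_k a_kb_k=\#\{\text{conflicts}\}.$$
Now average over $f$. A pair $\{v_i,v_j\}$ inside a group is a conflict with probability $w_{ij}$, and $g(\mathcal P)$ lists each such pair twice. So the expected number of conflicts is $g(\mathcal P)/2$. ∎

This proof, the proof of HLC, and the route through (1) all begin by adding variances over independent groups. They differ in how they pass from one group to its pairs.

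- HLC expand a squared sum, convert mixed moments into similarities, and cancel the first moments.
- The route through (1) introduces a second draw, establishes (1) by expanding a square, writes the result as a double sum, and converts squared differences into indicators of disagreement.
- Here the Bernoulli variance is already a product, and that product is the number of disagreeing pairs.

The saving over (1) is modest, since that route is short too, but it removes the only auxiliary identity and the only auxiliary random variable. Identity (1) remains useful for real-valued opinions, which Theorem 1 does not concern.

The count also covers partitions that are not simple. Averaging $r_k$ independent draws divides the contribution of $V_k$ by $r_k$, and we have just seen that $\mathbb E_M[a_kb_k]=\operatorname{Vol}(V_k)/2$. Thus every partition satisfies
$$\operatorname{Var}_S(\hat f_{part}(\mathcal P))=\frac1{n^2}\sum_k\frac{a_kb_k}{r_k},\qquad 
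\mathbb E_M[\operatorname{Var}_S(\hat f_{part}(\mathcal P))]=\frac1{2n^2}\sum_k\frac{\operatorname{Vol}(V_k)}{r_k}. \tag{2}$$

So taking $r_k$ samples from a group divides its volume by $r_k$ in the objective. Cutting the group greedily into $r_k$ pieces does at least as well, which gives the next theorem.

**Theorem 2.** *From any partition $\mathcal P$ with $r$ samples, one can construct in $O(n^2)$ arithmetic operations a simple partition $\mathcal P'$ with $r$ groups, each contained in a group of $\mathcal P$, such that*
$$\mathbb E_M[\operatorname{Var}_S(\hat f_{part}(\mathcal P'))]\le\mathbb E_M[\operatorname{Var}_S(\hat f_{part}(\mathcal P))].$$

By Theorems 1 and 2, a simple partition of minimum cost is optimal among all partitions.

### 3.1 Sampling without Reliable Similarities

If all groups have the same size and the total number of ones is fixed, spreading the ones evenly creates the most conflicts. This yields a guarantee that does not depend on the similarities.

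**Theorem 3.** *If $\mathcal P$ is a simple partition into $r$ groups of equal size, then for every fixed $f$,*
$$\operatorname{Var}_S(\hat f_{part}(\mathcal P))\le\operatorname{Var}_S(\hat f_{naive}(V,r)).$$

## 4 Computing Similarities from the Dynamics

HLC obtain similarities from the *Voter model with Innate Opinions* (VIO). Nothing in Section 3 depends on this model.

Let $A$ be a nonnegative $n\times n$ matrix with row sums $d_i>0$. Person $v_i$ has an update rate $\lambda_i>0$, an inward probability $p_i\in(0,1]$, and a permanent innate opinion $\xi_i$. The $\xi_i$ are independent Bernoulli variables of mean $\mu\in(0,1)$. (If $\mu\in\{0,1\}$, everyone agrees.) Set $W_{ij}=(1-p_i)A_{ij}/d_i$.

At the times of an independent Poisson process of rate $\lambda_i$, the expressed opinion of $v_i$ is replaced by $\xi_i$ with probability $p_i$, and by the expressed opinion of $v_j$ with probability $W_{ij}$. In the *steady state*, the law of $X=(f(v_1),\dots,f(v_n))^{\mathsf T}$ given $\xi$ is stationary for this finite Markov chain.

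The row sums of $W$ are at most $\theta=1-\min_i p_i<1$, so we may define
$$Q=(I-W)^{-1}P,\qquad P=\operatorname{diag}(p_1,\dots,p_n).$$

**Definition 2.** An $n\times n$ matrix $Z$ is *harmonic* if for all $i\ne j$,
$$(\lambda_i+\lambda_j)Z_{ij}=\lambda_i\sum_aW_{ia}Z_{aj}+\lambda_j\sum_bW_{jb}Z_{ib}. \tag{3}$$

**Lemma 1.** *There is exactly one harmonic matrix with any prescribed diagonal.*

Let $H^\ell$ be the harmonic matrix whose diagonal is the $\ell$-th unit vector. The equations defining $Q$ and $H^\ell_{ij}$ are exactly those by which HLC compute their parameters $Q$ and $\mathbb P[\mathcal I_{ij}^\ell]$. HLC also interpret these parameters, and the correlations, through coalescing random walks. We neither use nor reprove that interpretation.

**Theorem 4.** *In the steady state of the VIO model, the correlation of $X_i$ and $X_j$ is*
$$\rho_{ij}=\sum_kQ_{ik}Q_{jk}+\sum_\ell H^\ell_{ij}\Big(1-\sum_kQ_{\ell k}^2\Big),$$
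*and their similarity is $\sigma_{ij}=1-2\mu(1-\mu)(1-\rho_{ij})$.*

The two terms of $\rho_{ij}$ are the two terms in the law of total covariance. The first comes from the innate opinions. The second comes from the updates and is harmonic, so it is determined by its diagonal.

## References

Acemoglu, D.; Como, G.; Fagnani, F.; and Ozdaglar, A. 2013. Opinion fluctuations and disagreement in social networks. *Mathematics of Operations Research* 38(1).

Cochran, W. G. 1977. *Sampling Techniques*, 3rd edition. Wiley.

de Gruijter, J. J.; Minasny, B.; and McBratney, A. B. 2015. Optimizing stratification and allocation for design-based estimation of spatial means using predictions with error. *Journal of Survey Statistics and Methodology* 3(1).

Huang, W.; Li, L.; and Chen, W. 2017. Partitioned sampling of public opinions based on their social dynamics. In *AAAI*. Full version: arXiv:1510.05217.

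Kader, G. D., and Perry, M. 2007. Variability for categorical variables. *Journal of Statistics Education* 15(2).

Klaassen, C. A. J., and Lenstra, A. J. 2008. Why stratification may hurt, & how much. arXiv:0802.2087.

Sahni, S., and Gonzalez, T. 1976. P-complete approximation problems. *Journal of the ACM* 23(3).

Sen, A. R. 1953. On the estimate of the variance in sampling with varying probabilities. *Journal of the Indian Society of Agricultural Statistics* 5.

Vendeville, A.; Zhou, S.; and Guedj, B. 2022. Discord in the voter model for complex networks. arXiv:2203.02002.

Yates, F., and Grundy, P. M. 1953. Selection without replacement from within strata with probability proportional to size. *Journal of the Royal Statistical Society B* 15.

## Appendix

## A Proofs of the Companion Theorems

### A.1 Proof of Theorem 2

For each group $V_k$, open $r_k$ empty bins. Insert the members of $V_k$ one at a time, each into a bin whose current members have the least total weight to it. That weight is at most $1/r_k$ times its total weight to all earlier members of $V_k$. Summing over the insertions, the volumes of these bins add up to at most $\operatorname{Vol}(V_k)/r_k$.

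Take all nonempty bins as the new groups. While there are fewer than $r$ groups, split one person off a group of size at least two. Such a group exists because $r<n$, and the total volume does not increase because $w_{ij}\ge0$.

The resulting simple partition has $g(\mathcal P')\le\sum_k\operatorname{Vol}(V_k)/r_k$, so (2) gives the inequality. There are $n$ insertions and fewer than $r$ splits, each taking $O(n)$ operations. ∎

### A.2 Proof of Theorem 3

Let $a=\sum_k a_k$. Concavity of $x\mapsto x(n/r-x)$ gives
$$\sum_{k=1}^r a_k\Big(\frac nr-a_k\Big)\le r\cdot\frac ar\Big(\frac nr-\frac ar\Big)=\frac{a(n-a)}r.$$
By (2), the left side is $n^2\operatorname{Var}_S(\hat f_{part}(\mathcal P))$ and the right side is $n^2\operatorname{Var}_S(\hat f_{naive}(V,r))$. ∎

### A.3 Proof of Theorem 4

*Proof of Lemma 1.* With the diagonal prescribed, (3) is a square linear system in the off-diagonal entries. If the diagonal is zero, any solution satisfies $\max_{i,j}|Z_{ij}|\le\theta\max_{i,j}|Z_{ij}|$ and therefore vanishes. So the system is nonsingular. ∎

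*Proof of Theorem 4.* Condition on $\xi$, and let $m$ and $C$ be the conditional mean vector and covariance matrix of $X$. Stationarity of the means gives $m=P\xi+Wm$, that is, $m=Q\xi$.

For $i\ne j$, the product $(X_i-m_i)(X_j-m_j)$ changes only when $v_i$ or $v_j$ updates. An update of $v_i$ replaces $X_i$ by $X_a$ with probability $W_{ia}$, and otherwise by the constant $\xi_i$. Since $X_j-m_j$ has mean zero, constants in the first factor contribute nothing, and the expected product after the update is $\sum_aW_{ia}C_{aj}$. The same reasoning applies to $v_j$. Stationarity therefore gives
$$0=\lambda_i\Big(\sum_aW_{ia}C_{aj}-C_{ij}\Big)+\lambda_j\Big(\sum_bW_{jb}C_{ib}-C_{ij}\Big).$$
Thus $C$ is harmonic, and so is its average $\mathbb E[C]$ over $\xi$.

Now remove the conditioning and put $s=\mu(1-\mu)$. From $(I-W)\mathbf 1=P\mathbf 1$ we get $Q\mathbf 1=\mathbf 1$, so each $X_i$ has mean $\mu$ and variance $s$. The law of total covariance reads
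$$s\rho=\operatorname{Cov}(Q\xi)+\mathbb E[C]=sQQ^{\mathsf T}+\mathbb E[C].$$
Hence $\rho-QQ^{\mathsf T}$ is harmonic, and its $\ell$-th diagonal entry is $1-\sum_kQ_{\ell k}^2$. By Lemma 1 it equals $\sum_\ell\big(1-\sum_kQ_{\ell k}^2\big)H^\ell$, which is the first formula. Finally, $X_i$ and $X_j$ are binary with equal means, so
$$1-\sigma_{ij}=\mathbb E[(X_i-X_j)^2]=\operatorname{Var}(X_i-X_j)=2s(1-\rho_{ij}).\qquad∎$$
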